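# A short proof of a Nagaev-type inequality for diagonal-free quadratic forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Zhang (2025) proved a Nagaev-type tail inequality for diagonal-free quadratic forms in independent mean-zero random variables with finite $q$-th moments, $q\ge2$. We give a short, self-contained proof that uses Taylor's formula to replace the variables one at a time by Gaussian variables of larger variance. It needs no decoupling, no truncation and no earlier inequality for sums or martingales. Under the same assumptions, it gives a bound at every deviation level with an exponential term of Hanson–Wright form, as well as the companion Rosenthal-type moment inequality.

## 1. Introduction

Sample variances, autocovariances and many test statistics are quadratic forms, and their analysis often rests on a tail bound. Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$ have independent mean-zero components, and let $A=(a_{ij})_{i,j=1}^n$ be a real symmetric matrix. Write $\rho(A)$ for its spectral norm and
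$$
\|A\|_{p,q}=\Big[\sum_j\Big(\sum_i|a_{ij}|^p\Big)^{q/p}\Big]^{1/q},
$$
so that $\|A\|_{2,2}$ is its Frobenius norm. If the $\varepsilon_i$ have sub-Gaussian norms at most $K$, the inequality of Hanson and Wright (1971), in the form given by Rudelson and Vershynin (2013), states that for $y>0$,
$$
\mathbb P\big(|\varepsilon^\top A\varepsilon-\mathbb E\varepsilon^\top A\varepsilon|\ge y\big)
\le2\exp\Big(-\frac1C\min\Big\{\frac{y^2}{K^4\|A\|_{2,2}^2},\frac{y}{K^2\rho(A)}\Big\}\Big).\tag{1}
$$

Heavier tails were treated by Götze et al. (2021) in the $\alpha$-sub-exponential case and by Buterus and Sambale (2023) in the Pareto case. Zhang and Zhang (2025, Theorem 2.1) assumed only that $\mu_q=\max_i(\mathbb E|\varepsilon_i|^q)^{1/q}$ is finite for some $q\ge2$. For $A$ with zero diagonal and $y\gtrsim\mu_2\mu_q\|A\|_{2,2}$, they showed that
$$
\mathbb P\big(|\varepsilon^\top A\varepsilon|\ge y\big)
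\le C_q\frac{\mu_2^q\mu_q^q\|A\|_{2,q}^q+\mu_q^{2q}\|A\|_{q,q}^q}{y^q}
+C_q\exp\Big(-\frac{y}{C_q\mu_2^2\|A\|_{2,2}}\Big).\tag{2}
$$

Theirs is the only proof of (2) that we know in the literature. It starts with the decoupling theorem of de la Peña and Montgomery-Smith (1995) and the inequalities of Nagaev (1979) and Rosenthal (1970). These leave a conditional variance, which is itself a quadratic form. Repeating the argument produces a third quadratic form, which is bounded by the inequality of Burkholder (1973). One could instead control the conditional variance by a Fuk–Nagaev inequality in Hilbert space, such as that of Mollenhauer and Fiedler (2025). This moves part of the work into another theorem and still requires the first three tools.

The proof in this note uses none of these results. We compare $\varepsilon^\top A\varepsilon$ with a Gaussian quadratic form through the test function $(|x|-t)_+^q$. When a variable is replaced by a Gaussian one with six times its variance, the Gaussian second-order Taylor term absorbs the original one. The only error is a $q$-th moment, and it does not depend on $t$. These errors add up to the polynomial term of (2), while the choice $t=y/2$ makes the Gaussian contribution exponentially small. The choice $t=0$ gives a moment inequality.

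The ingredients have a long history. Successive replacement is the method of Lindeberg (1922), and it was applied to multilinear forms by Rotar' (1979) and Mossel et al. (2010). Deriving tail bounds from a Gaussian comparison of truncated powers goes back to Eaton (1974). The closest predecessor of our comparison is an inequality of Pinelis (2013); see also Tyurin (2012). For independent mean-zero $X_i$ with $\sum_i\mathbb EX_i^2\le1$ and a standard normal $G$, it reads
$$
\mathbb E\Big(\sum_iX_i-t\Big)_+^3\le\mathbb E(G-t)_+^3+\sum_i\mathbb E(X_i)_+^3 .
$$
Our observation is that enlarging the Gaussian variance gives an elementary inequality of this kind for every $q\ge2$, and that two applications of it prove (2).

We write $x_+=\max(x,0)$. The letter $C$ stands for a positive absolute constant and $C_q$ for one that depends only on $q$; either may change between occurrences. The relation $a\gtrsim b$ means that $a$ is at least a constant multiple of $b$.

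## 2. Main Result

We assume throughout that $\mu_2>0$ and $A\ne0$, since otherwise the quadratic form vanishes. Put
$$
\Lambda=\mu_2^q\mu_q^q\|A\|_{2,q}^q+\mu_q^{2q}\|A\|_{q,q}^q .
$$

**Theorem 2.1.** *Let $q\ge2$, let $\varepsilon_1,\dots,\varepsilon_n$ be independent with mean zero and $\mu_q<\infty$, and let $A$ be symmetric with zero diagonal. Then for every $y>0$,*
$$
\mathbb P\big(|\varepsilon^\top A\varepsilon|\ge y\big)
\le\frac{C_q\Lambda}{y^q}
+e^{q/2}\exp\Big(-\frac1C\min\Big\{\frac{y^2}{\mu_2^4\|A\|_{2,2}^2},\frac{y}{\mu_2^2\rho(A)}\Big\}\Big).\tag{3}
$$
*In particular, (2) holds for every $y>0$.*

To pass from (3) to (2), let $u=y/(\mu_2^2\|A\|_{2,2})$. Since $\rho(A)\le\|A\|_{2,2}$, the minimum in (3) is at least $\min(u^2,u)\ge u-1$.

*Remark 1.* The exponent in (3) is that of (1), with the largest standard deviation $\mu_2$ in place of $K$, and its constant does not depend on $q$. It can be much larger than the exponent in (2). For example, let $\mu_2=1$ and let $A$ be the adjacency matrix of a perfect matching on $n$ vertices. The exponent in (3) is then of order $\min(y^2/n,y)$, while that in (2) is of order $y/\sqrt n$.

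The same argument bounds the $q$-th moment.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1,*
$$
\mathbb E|\varepsilon^\top A\varepsilon|^q\le C_q\big(\mu_2^{2q}\|A\|_{2,2}^q+\Lambda\big).\tag{4}
$$

*Remark 2.* Theorem 2.2 of Zhang and Zhang (2025) bounds this moment by a sum of $\lfloor\log_2q\rfloor$ nonnegative terms, the first of which is the right-hand side of (4). It therefore follows from (4). Inequality (4) itself is not new. After decoupling, it follows from Proposition 2.1 and inequality (2.18) of Giné et al. (2000); see also Ibragimov and Sharakhmetov (1999).

## 3. Proof

Fix $q\ge2$, and for $t\ge0$ let
$$
f_t(x)=(|x|-t)_+^q .
$$
The first lemma replaces one random variable, and the second replaces all of them.

**Lemma 3.1.** *Let $\mathbb EX=0$ and $\mathbb E|X|^q<\infty$, and let $G$ be a centered normal variable with $\mathbb EG^2\ge6\,\mathbb EX^2$. Then for all $s\in\mathbb R$ and $t\ge0$,*
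$$
\mathbb Ef_t(s+X)\le\mathbb Ef_t(s+G)+q^{q-2}\,\mathbb E|X|^q .
$$

*Proof of Lemma 3.1.* Write $f=f_t$. The function $f'$ is locally Lipschitz, with almost-everywhere derivative
$$
f''(x)=q(q-1)(|x|-t)_+^{q-2},
$$
which for $q=2$ is read as $2\cdot\mathbf 1\{|x|>t\}$. For $u\ne0$ we have
$$
f''(s)\,\mathbf 1\{su\ge0\}\le f''(s+u)\le3f''(s)+q(q-1)(q|u|)^{q-2}.\tag{5}
$$
The lower bound holds because $f''(x)$ is nonnegative and nondecreasing in $|x|$. For the upper bound, put $r=(|s|-t)_+$. Comparing $r$ with $(q-1)|u|$ shows that
$$
(|s+u|-t)_+\le r+|u|\le\max\Big\{\frac{q}{q-1}\,r,\ q|u|\Big\},
$$
and $(q/(q-1))^{q-2}\le e<3$.

Insert (5) into Taylor's formula
$$
R(h):=f(s+h)-f(s)-f'(s)h=h^2\int_0^1(1-v)f''(s+vh)\,dv .
$$
Since $\int_0^1(1-v)v^{q-2}\,dv=1/(q(q-1))$, this gives
$$
\tfrac12f''(s)h^2\,\mathbf 1\{sh\ge0\}\le R(h)\le\tfrac32f''(s)h^2+q^{q-2}|h|^q .
$$
Use the upper bound for $X$ and the lower bound for $G$. Both have mean zero and $G$ is symmetric, so
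$$
\begin{aligned}
\mathbb Ef(s+X)-\mathbb Ef(s+G)&=\mathbb ER(X)-\mathbb ER(G)\\
&\le f''(s)\big(\tfrac32\mathbb EX^2-\tfrac14\mathbb EG^2\big)+q^{q-2}\,\mathbb E|X|^q .
\end{aligned}
$$
The first term on the right is nonpositive. $\square$

**Lemma 3.2.** *In the setting of Theorem 2.1, suppose that $6\mu_2^2=1$, and let $g$ be a standard normal vector in $\mathbb R^n$. Then for every $t\ge0$,*
$$
\mathbb Ef_t(\varepsilon^\top A\varepsilon)\le\mathbb Ef_t(g^\top Ag)+C_q\Lambda .
$$

*Proof of Lemma 3.2.* Take $g$ independent of $\varepsilon$. Put $\kappa=q^{q-2}\mu_q^q$ and
$$
Z^k=(g_1,\dots,g_k,\varepsilon_{k+1},\dots,\varepsilon_n)^\top,\qquad0\le k\le n,
$$
so that $Z^0=\varepsilon$ and $Z^n=g$. Let $P$ be a polynomial that is affine in each variable. Then
$$
P(Z^{k-1})=s+b\varepsilon_k,\qquad P(Z^k)=s+bg_k,
$$
where $s$ and $b=\partial_kP(Z^k)$ depend only on the coordinates other than the $k$-th. Condition on those coordinates and apply Lemma 3.1 with $X=b\varepsilon_k$ and $G=bg_k$. Taking expectations and summing over $k>m$ gives, for $0\le m\le n$,
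$$
\mathbb Ef_t(P(Z^m))\le\mathbb Ef_t(P(g))+\kappa\sum_{k>m}\mathbb E|\partial_kP(Z^k)|^q.\tag{6}
$$

We use (6) twice. First take $m=0$ and $P(x)=x^\top Ax$, which is affine in each variable because $A$ has zero diagonal. As $\partial_iP(x)=2(Ax)_i$,
$$
\mathbb Ef_t(\varepsilon^\top A\varepsilon)\le\mathbb Ef_t(g^\top Ag)+2^q\kappa\sum_i\mathbb E|(AZ^i)_i|^q.\tag{7}
$$
Next take $m=i$, $t=0$ and $P(x)=(Ax)_i$. As $(Ag)_i$ is centered normal with variance $\sum_ja_{ij}^2$,
$$
\mathbb E|(AZ^i)_i|^q\le\mathbb E|g_1|^q\Big(\sum_ja_{ij}^2\Big)^{q/2}+\kappa\sum_j|a_{ij}|^q .
$$
The last term of (7) is thus at most $2^q\big(\kappa\,\mathbb E|g_1|^q\,\|A\|_{2,q}^q+\kappa^2\|A\|_{q,q}^q\big)$. This is at most $C_q\Lambda$, because $\mu_2^q=6^{-q/2}$. $\square$

What remains is the usual Chernoff computation for a Gaussian quadratic form.

*Proof of Theorem 2.1.* Inequality (3) is unchanged when $(\varepsilon,y)$ is replaced by $(c\varepsilon,c^2y)$ with $c>0$, so we may assume $6\mu_2^2=1$.

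The eigenvalues $\lambda_i$ of $A$ satisfy $\sum_i\lambda_i=0$ and $\sum_i\lambda_i^2=\|A\|_{2,2}^2$. By rotation invariance, $g^\top Ag$ has the law of $\sum_i\lambda_ig_i^2$. Let $0<\theta\le1/(4\rho(A))$. Since $-\log(1-v)\le v+v^2$ for $|v|\le1/2$,
$$
\mathbb Ee^{\pm\theta g^\top Ag}=\prod_i(1\mp2\theta\lambda_i)^{-1/2}\le\exp\big(2\theta^2\|A\|_{2,2}^2\big).
$$
The inequality $v_+\le e^v$, with $v=\theta(|x|-t)/q$, gives $f_t(x)\le(q/\theta)^qe^{-\theta t}(e^{\theta x}+e^{-\theta x})$. Hence, by Lemma 3.2,
$$
\mathbb Ef_t(\varepsilon^\top A\varepsilon)\le C_q\Lambda+2(q/\theta)^q\exp\big(2\theta^2\|A\|_{2,2}^2-\theta t\big).\tag{8}
$$

Now choose
$$
t=\frac y2,\qquad\theta=\frac18\min\Big\{\frac{y}{\|A\|_{2,2}^2},\frac1{\rho(A)}\Big\},
$$
so that $2\theta^2\|A\|_{2,2}^2\le\theta y/4$. Markov's inequality and (8) yield
$$
\mathbb P\big(|\varepsilon^\top A\varepsilon|\ge y\big)
\le\Big(\frac2y\Big)^q\,\mathbb Ef_{y/2}(\varepsilon^\top A\varepsilon)
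\le\frac{C_q\Lambda}{y^q}+2\Big(\frac{2q}{\theta y}\Big)^qe^{-\theta y/4}.
$$
If $\theta y\ge2q$, the last term is at most $2e^{-\theta y/4}\le e^{q/2}e^{-\theta y/4}$. If $\theta y<2q$, then $e^{q/2}e^{-\theta y/4}>1$ bounds the probability trivially. Since $6\mu_2^2=1$,
$$
\frac{\theta y}4=\frac1{32}\min\Big\{\frac{y^2}{36\mu_2^4\|A\|_{2,2}^2},\frac{y}{6\mu_2^2\rho(A)}\Big\},
$$
and (3) follows with $C=1152$. $\square$

*Proof of Theorem 2.2.* By homogeneity we may again assume $6\mu_2^2=1$. Taking $t=0$ and $\theta=1/(4\|A\|_{2,2})$ in (8) gives
$$
\mathbb E|\varepsilon^\top A\varepsilon|^q\le C_q\Lambda+2e^{1/8}\big(24q\,\mu_2^2\|A\|_{2,2}\big)^q,
$$
which implies (4). $\square$
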